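# Convergence and Non-convergence of the Iterates of the Nesterov-Todd Predictor-Corrector Method on Semi-definite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the iterates of the infeasible predictor-corrector interior point algorithm with the Nesterov-Todd (NT) direction converge to a single solution of a monotone semi-definite linear complementarity problem. The algorithm allows any predictor steplength between a closed-form value and the longest step inside a fixed neighborhood of the central path. Suppose the radius of this neighborhood is below an absolute constant, independent of the dimension and the data. With the closed-form step, we show that the iterates converge R-linearly to a maximally complementary solution, or terminate at a solution, whenever a solution exists. Strict complementarity, nondegeneracy and strict feasibility are not needed. The same holds with the longest step if the problem has no strictly complementary solution. In the remaining case convergence can fail: for every admissible radius, we construct a strictly feasible, strictly complementary semi-definite program on which the longest-step iterates do not converge. We also give an NT off-central path whose accumulation points form a circle.

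## 1 Introduction

Monotone semi-definite linear complementarity problems (SDLCPs) include the optimality conditions of semi-definite programs (SDPs). They are usually solved by primal-dual path following methods, whose convergence theory is mostly about the duality gap and the residual. When the solution is not unique, these quantities can tend to zero while the matrices being computed keep moving. It is then a separate question whether the method converges to a solution.

For linear programs, Gonzaga and Tapia [5] proved that the iterates of the Mizuno-Todd-Ye predictor-corrector algorithm [11] converge to the analytic center of the solution set. Bonnans and Gonzaga [3] and Bonnans and Potra [4] treated feasible and infeasible algorithms for complementarity problems over the nonnegative orthant. For SDPs, the central path converges [6], and its asymptotics have been studied by real algebraic geometry [1]. Iterates that are forced ever closer to the path, as in [8, 10], inherit its limit. For the algorithm with a fixed neighborhood and one corrector step, Potra and Sheng [15] and Sim [17] proved polynomial complexity and gave sufficient conditions for superlinear convergence of the gap, the latter for the Nesterov-Todd (NT) direction [14]; see also [18]. For a general SDLCP, the conclusion about the iterates in [17] is that their accumulation points are solutions. Recently, superlinear convergence of the gap without strict complementarity was obtained for a higher-order method under a regularity condition on its predictor [12].

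This paper is about the iterates of the algorithm in [17], which we do not modify. That algorithm permits any predictor steplength between a closed-form value $\alpha_1$ and the longest step $\alpha_2$ in a neighborhood of radius $\beta_2$. We find that these two choices behave differently. There is an absolute constant $\bar\beta>0$ for which the following table describes all non-terminating runs on solvable monotone SDLCPs.

| | closed-form step $\alpha_1$ | longest step $\alpha_2$ |
|---|---|---|
| no strictly complementary solution | converges if $\beta_2\le\bar\beta$ (Theorem 1) | converges if $\beta_2\le\bar\beta$ (Theorem 1) |
| a strictly complementary solution exists | converges if $\beta_2\le\bar\beta$ (Theorem 2) | can fail to converge, for every admissible $\beta_2$ (Theorem 3) |

In the three positive cases the convergence is R-linear and the limit is maximally complementary. Since $\bar\beta$ does not depend on the problem, the polynomial iteration bound of [17] is retained. We do not compute its value. As far as we know, these are the first convergence theorems for the iterates of a fixed-neighborhood predictor-corrector method that cover all solvable monotone SDLCPs. Theorem 3 shows that the Gonzaga-Tapia theorem does not extend to SDPs with the NT direction. Theorem 4 shows that the continuous NT paths of [16, 19] need not converge either.

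The main difficulty is that, without strict complementarity, the iterates need not become centered, so convergence of the central path does not suffice. We apply the iteration map repeatedly to the whole path. This produces semi-algebraic curves, each of which has a limit, and we show that they approximate the iterates with geometrically increasing accuracy. The construction is an instance of the graph transform of invariant manifold theory [7]. Under strict complementarity we combine the block scaling of [17] with the separation of large and small variables in [3, 5]. The examples exploit the off-diagonal block, whose role as an obstacle to fast convergence goes back to [8].

### 1.1 Facts, Notations and Terminology

$S^n$ is the space of real symmetric $n\times n$ matrices, with $U\bullet V=\mathrm{Tr}(UV)$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. We often use $\|GK\|_F\le\|G\|_2\|K\|_F$. Pairs of matrices are written $z=(X,Y)$ or $w=(U,V)$, and $z\succ0$ means that both entries are positive definite. We put
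$$e=(I,I),\qquad \|w\|^2=\|U\|_F^2+\|V\|_F^2,\qquad \Sigma w=U+V,\qquad \Sigma_Ww=U+WVW.$$
The symmetric part of $W^{-1/2}MW^{1/2}$ is denoted by $H_W(M)$.

A constant is *absolute* if it is independent of $n$, the data, the initial iterate and the parameters of the algorithm. The symbol $O(\cdot)$ denotes a bound with an absolute constant, in the Frobenius norm for matrices. In $O_*(\cdot)$ the constant may depend on all of these, but not on the path parameter $\tau$ or on iteration counters. "Small" means below a suitable absolute constant, except when said of $\tau$. A sequence converges *R-linearly* if its error is $O_*(\rho^k)$ for some $\rho<1$.

**Fact 1** (see [2]). *Images, inverses, suprema, derivatives and pointwise limits of semi-algebraic objects are semi-algebraic, where limits are taken in a real parameter. A semi-algebraic function $f$ of $\tau>0$ is given near $0$ by a convergent Puiseux series. Hence, if $f$ is bounded, it has a limit $f(0)$, with $f(\tau)-f(0)=O_*(\tau^\nu)$ for some $\nu>0$, and $\tau f'(\tau)\to0$. If $f>0$, then $f(\tau)\sim C\tau^a$ and $\tau f'/f\to a$ for some $C>0$ and rational $a$.*

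**Fact 2** (Cauchy and Schwarz estimates). *Let $f$ be a holomorphic map between finite-dimensional complex normed spaces, with $\|f\|\le M$ on the ball of radius $r$ about $x$. Then $\|Df(x)\|\le M/r$. If $f(x)=0$ and $Df(x)=0$, then $\|f(y)\|\le M\|y-x\|^2/r^2$ on that ball.*

**Fact 3** (cf. Claim 1 of [17]). *Let $X,Y\succ0$ be partitioned conformally into $2\times2$ blocks. If $(XY)_{12}=0$ and $\mathrm{Tr}(X_{12}^TY_{12})\ge0$, then $X_{12}=Y_{12}=0$.*

Indeed, $Y_{12}=-X_{11}^{-1}X_{12}Y_{22}$, so the trace equals $-\|X_{11}^{-1/2}X_{12}Y_{22}^{1/2}\|_F^2$.

## 2 The Predictor-Corrector Algorithm on an SDLCP

Let $\tilde n=n(n+1)/2$, let $\mathcal A,\mathcal B:S^n\to\mathbb R^{\tilde n}$ be linear, and let $q\in\mathbb R^{\tilde n}$. The SDLCP is
$$XY=0,\qquad \mathcal A(X)+\mathcal B(Y)=q,\qquad X,Y\succeq0.\tag{1}$$
Put $\mathcal L=\{(U,V):\mathcal A(U)+\mathcal B(V)=0\}$. The following is assumed throughout.

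**Assumption 1.** *(a) $U\bullet V\ge0$ for all $(U,V)\in\mathcal L$. (b) Problem (1) has a solution. (c) $\dim\mathcal L=\tilde n$.*

A subspace satisfying (a) and (c) is called *maximal monotone*. On such a subspace
$$\|w\|\le\|\Sigma w\|_F\le\sqrt2\,\|w\|,\tag{2}$$
so $\Sigma$ maps it bijectively onto $S^n$. A solution $(X^*,Y^*)$ is *strictly complementary* if $X^*+Y^*\succ0$. It is *maximally complementary* if the ranges of $X^*$ and $Y^*$ contain the corresponding ranges of every other solution.

Given $z_0\succ0$, let $\tau_0=X_0\bullet Y_0/n$ and $r_0=\mathcal A(X_0)+\mathcal B(Y_0)-q$. Define
$$\mathcal F_\tau=\{z:\mathcal A(X)+\mathcal B(Y)=q+(\tau/\tau_0)r_0\},\qquad d(z,\tau)^2=\mathrm{Tr}\big((XY/\tau-I)^2\big),$$
$$\mathcal N(\beta,\tau)=\{z\in\mathcal F_\tau: z\succ0,\ d(z,\tau)\le\beta\}.$$
We call $\tau$ the *level*. The NT matrix of $z\succ0$ is the unique $W\succ0$ with $WYW=X$. Below is the algorithm of [17] with zero tolerance. Its Newton equations are written in the equivalent form of [22].

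**Algorithm 1.** *Choose $\beta_2^2/(2(1-\beta_2))\le\beta_1<\beta_2<1/2$ and $z_0\in\mathcal N(\beta_1,\tau_0)$. Put $\gamma=\beta_2-\beta_1$. From $(z,\tau)=(z_k,\tau_k)$, compute $(z^+,\tau^+)=(z_{k+1},\tau_{k+1})$ as follows.*

*(a1) (Predictor Step) Find $\Delta=(\Delta X,\Delta Y)$ with $z+\Delta\in\mathcal F_0$ and $\Sigma_W\Delta=-X$. Put $\delta=\|H_W(\Delta X\Delta Y)\|_F/\tau$ and*
$$\alpha_1=\frac2{1+\sqrt{1+4\delta/\gamma}},$$
$$\alpha_2=\sup\{\tilde\alpha\in[0,1): z+\alpha\Delta\in\mathcal N(\beta_2,(1-\alpha)\tau)\ \ \forall\alpha\in[0,\tilde\alpha]\}.$$
*Choose $\alpha\in[\alpha_1,\alpha_2]$, and set $\hat z=z+\alpha\Delta$ and $\tau^+=(1-\alpha)\tau$. If $\alpha=1$, stop: $\hat z$ solves (1).*

*(a2) (Corrector Step) With $\hat W$ the NT matrix of $\hat z$, find $\Delta^c\in\mathcal L$ with $\Sigma_{\hat W}\Delta^c=\tau^+\hat Y^{-1}-\hat X$. Set $z^+=\hat z+\Delta^c$.*

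Parameters as in Algorithm 1 are called *admissible*. In Sections 3 and 4 we consider runs that do not stop.

The next proposition collects results from Propositions 4-6 and Lemma 1 of [17] and their proofs. Strict feasibility is assumed there only to guarantee that a solution exists.

**Proposition 1** ([17]). *For $z\in\mathcal N(\beta_1,\tau)$ the directions exist and are unique, and $\alpha_1\le\alpha_2$. If $\alpha<1$, then $\hat z\in\mathcal N(\beta_2,\tau^+)$ and $z^+\in\mathcal N(\beta_1,\tau^+)$. For $\alpha=\alpha_1$,*
$$\alpha^2\delta=\gamma(1-\alpha),\qquad \|H_W(\hat X\hat Y)-\tau^+I\|_F\le\beta_2\tau^+,\tag{3}$$
*where $W$ is the NT matrix of $z$. Along every run, $\sup_k\tau_{k+1}/\tau_k<1$.*

For invertible $P$ and $\sigma>0$, consider the *scaling*
$$(X,Y,\tau)\mapsto(P^{-1}XP^{-T},\ P^TYP/\sigma,\ \tau/\sigma).\tag{4}$$
It preserves maximal monotonicity, $d$ and $\delta$, and it commutes with both steps of the algorithm.

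For $0<\tau\le\tau_0$, the set $\mathcal F_\tau$ contains a positive definite convex combination of $z_0$ and a solution. By [9], it therefore contains a unique $c(\tau)=(X(\tau),Y(\tau))\succ0$ with $X(\tau)Y(\tau)=\tau I$. This *central path* is analytic and semi-algebraic, and $c''(\tau)\in\mathcal L$.

To *normalize at $\tau$* means to apply (4) with $PP^T=X(\tau)$ and $\sigma=\tau$. This sends $c(\tau)$ to $e$ at level $1$. The norm of a pair after normalization is
$$\|w\|_\tau^2=\|X(\tau)^{-1/2}UX(\tau)^{-1/2}\|_F^2+\|Y(\tau)^{-1/2}VY(\tau)^{-1/2}\|_F^2 .$$
Put $S=\tau P^{-1}X'(\tau)P^{-T}$. Differentiating the normalized centrality equation gives
$$c'(1)=(S,I-S),\qquad \Sigma c''(1)=-2S(I-S).\tag{5}$$
The predictor direction at $e$ is $-c'(1)$. Hence the value of $\delta$ at $c(\tau)$ is
$$\kappa(\tau):=\|S(I-S)\|_F.$$

**Proposition 2.** *The sets $\mathcal N(1/2,\tau)$, $0<\tau\le\tau_0/2$, are uniformly bounded. On them $X\bullet Y^*+X^*\bullet Y=O_*(\tau)$ for each fixed solution $z^*$, and their accumulation points as $\tau\to0$ are maximally complementary solutions. Moreover, $S=O_*(1)$ as $\tau\to0$.*

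*Proof:* Put $\psi=\tau/\tau_0$. Monotonicity applied to $z-\psi z_0-(1-\psi)z^*\in\mathcal L$ gives
$$\psi(X\bullet Y_0+X_0\bullet Y)+(1-\psi)(X\bullet Y^*+X^*\bullet Y)\le X\bullet Y+O_*(\psi)=O_*(\tau).$$
This proves the first two assertions. Since $X^{-1}\preceq2Y/\tau$, we get $X^*\bullet X^{-1}=O_*(1)$, so $X^*\preceq O_*(1)X$. Likewise $Y^*\preceq O_*(1)Y$, and maximal complementarity follows.

Let $h=\psi(z_0-z^*)$. Then $\tau c'(\tau)-h\in\mathcal L$. Also $\|h\|_\tau=O_*(1)$, because $\tau X(\tau)^{-1}=Y(\tau)$ and $\tau Y(\tau)^{-1}=X(\tau)$ are bounded. After normalization, (2) gives $\|c'(1)-h\|\le\|I-\Sigma h\|_F=O_*(1)$. $\square$

In particular, $c(0)=\lim_{\tau\to0}c(\tau)$ exists by Fact 1, and $\|w\|=O_*(\|w\|_\tau)$.

We shall estimate derivatives by extending the Newton steps to complex arguments. For complex symmetric $X,Y$ close to $I$ in operator norm, define $W=(XY)^{-1/2}X$ and $W^{\pm1/2}$ by binomial series. For real arguments, $W$ is the NT matrix. Inequality (2) extends to the complexification $\mathcal L_{\mathbb C}$ by taking real and imaginary parts. Thus $\Sigma_W$ is invertible on $\mathcal L_{\mathbb C}$, with
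$$\Sigma_W^{-1}M=\Sigma^{-1}M+O(\|W-I\|_2\|M\|_F),\tag{6}$$
and both search directions depend holomorphically on the point.

**Proposition 3.** *Let $\mathcal F_1=e+\mathcal L$ with $\mathcal L$ maximal monotone.*

*(a) If $e+w\in\mathcal N(\beta,1)$ and $\beta\le1/2$, then $\|w\|\le2\beta$.*

*(b) For small $w\in\mathcal L_{\mathbb C}$, the NT matrix of $e+w$ is $I+\frac12(U-V)+O(\|w\|^2)$. The corrector step at level $1$ maps $e+w$ to $e+\Psi(w)$, where $\Psi(w)=O(\|w\|^2)$ and $D\Psi(w)=O(\|w\|)$.*

*Proof:* (a) Let $\varphi(M)=\mathrm{Tr}\,M-n-\ln\det M$. Then
$$\varphi(XY)-\varphi(X)-\varphi(Y)=U\bullet V\ge0.$$
The function $x-\ln(1+x)$ is at most $x^2$ for $|x|\le1/2$, so $\varphi(XY)\le\beta^2\le1/4$. The same function exceeds $1/4$ for $x\ge1$ and is at least $x^2/4$ for $-1<x\le1$. Hence $\|w\|^2/4\le\varphi(X)+\varphi(Y)\le\beta^2$.

(b) The expansion of $W$ follows from its series. Since $Y^{-1}-X=-\Sigma w+O(\|w\|^2)$, (6) gives $\Delta^c=-w+O(\|w\|^2)$. The derivative bound follows from Fact 2. $\square$

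## 3 Convergence of Iterates without Strict Complementarity

In this section, (1) is assumed to have no strictly complementary solution. We first show that $\kappa$ is then eventually bounded below by an absolute constant. This is related to the obstruction to superlinear convergence found by Monteiro and Wright [13] over the orthant. It is what makes $\bar\beta$ independent of the problem.

Let $P(\tau)$ be the lower triangular Cholesky factor of $X(\tau)$, computed with diagonal pivoting, so that $|P_{ij}|\le P_{jj}$. By semi-algebraicity, one pivoting order works for all sufficiently small $\tau$, and we permute the coordinates accordingly. The matrix
$$G(\tau)=2\tau P(\tau)^{-1}P'(\tau)$$
is lower triangular and has symmetric part $S$. It is therefore bounded by Proposition 2, and it converges to a matrix $G$.

By Fact 1, $P_{ii}^2\sim C_i\tau^{a_i}$, where $a_i=G_{ii}$. Dividing the columns of $P$ by their diagonal entries gives a matrix that is bounded and has bounded inverse. Hence the $i$-th largest eigenvalue of $X(\tau)$ has exact order $\tau^{a_i}$. Since $X(\tau)$ and $\tau X(\tau)^{-1}$ are bounded, $a_i\in[0,1]$. Some $a_i$ lies in $(0,1)$, since otherwise $c(0)$ would be strictly complementary.

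**Proposition 4.** $\lim_{\tau\to0}\kappa(\tau)\ge1/9$.

*Proof:* The matrix $M(\theta)=P(\tau)^{-1}P(\theta\tau)$ solves $2\theta M'=MG(\theta\tau)$ with $M(1)=I$. Thus it tends to $\theta^{G/2}$ as $\tau\to0$. This limit is semi-algebraic in $\theta$. A nontrivial Jordan block would produce a term $\theta^{a/2}\ln\theta$, so $G$ is diagonalizable.

Write $G=Q^{-1}\mathrm{Diag}(a_i)Q$, $B=QQ^T$ and $a_{ij}=(a_i+a_j)/2$. For $\theta,\zeta>0$,
$$\frac{X(\theta\tau)\bullet Y(\zeta\tau)}{\tau}\to\sum_{i,j}B_{ij}(B^{-1})_{ij}\,\theta^{a_{ij}}\zeta^{1-a_{ij}}.$$
Let $f(a)=\sum_lb_l2^{-la}$ be a finite sum with $f(0)=f(1)=0$. Then $\sum_lb_lc(2^{-l}\tau)\in\mathcal L$. Monotonicity yields, in the limit,
$$\sum_{i,j}B_{ij}(B^{-1})_{ij}\,f(a_{ij})f(1-a_{ij})\ge0.\tag{7}$$
By polynomial interpolation, $f$ can take any prescribed values on a finite subset of $(0,1)$.

Suppose that no $a_i$ lies in $[1/3,2/3]$. Then $b=\max_i\min\{a_i,1-a_i\}$ lies in $(0,1/3)$, and all $a_i$ lie in $[0,b]\cup[1-b,1]$. The midpoint of a point from each of these intervals lies strictly between $b$ and $1-b$. Thus $a_{ij}=b$ only if $a_i=a_j=b$, and similarly for $1-b$.

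Take $f(b)=1$, $f(1-b)=-1$, and $f=0$ at all other points occurring in (7). The left side of (7) becomes $-\sum_JB_{JJ}\bullet(B^{-1})_{JJ}$, summed over the two index sets $J=\{i:a_i=b\}$ and $J=\{i:a_i=1-b\}$. At least one is nonempty and $B\succ0$, so this is negative, a contradiction.

There are therefore $a\in[1/3,2/3]$ and a unit vector $v$ with $G^Tv=av$. Differentiating $\tau X'=PSP^T$ gives
$$\tau^2P^{-1}X''P^{-T}=\tau S'+\tfrac12\big(G(\tau)S+SG(\tau)^T\big)-S.$$
By (2) and (5), the left side has norm at most $2\kappa(\tau)$. Since $\tau S'\to0$ and $v^TSv\to a$, the quadratic form of the right side at $v$ tends to $a^2-a$. Hence $2\lim\kappa\ge a(1-a)\ge2/9$. $\square$

Fix $\bar\tau\le\tau_0/2$ such that $\kappa\ge1/10$ and the pivoting order is valid on $(0,\bar\tau]$. We measure progress by the curvature integral of [20],
$$t=\int_\tau^{\bar\tau}\sqrt{\kappa(\sigma)}\,\frac{d\sigma}\sigma\in[0,\infty),$$
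and use $t$ and $\tau$ interchangeably to label levels. Write $z=c(\tau)+u$ with $u\in\mathcal L$. Put $\epsilon=\sqrt{\beta_2}$ and
$$\mathcal T=\{(t,u):t\ge0,\ \|u\|_t\le\epsilon^2/40\}.$$

**Lemma 1.** *Let $\epsilon$ be small, and fix one of the rules $\alpha=\alpha_1$ and $\alpha=\alpha_2$. The formulas (a1), (a2) define an analytic map $\Phi:\mathcal T\to\mathcal T$, $(t,u)\mapsto(t^+,u^+)$, with $0<t^+-t=O(\epsilon)$, $u^+=O(\epsilon^3)$ and*
$$\frac{\partial t^+}{\partial t}=1+O(\epsilon),\qquad\frac{\partial t^+}{\partial u}=O(1/\epsilon),\qquad\frac{\partial u^+}{\partial t}=O(\epsilon^2),\qquad\frac{\partial u^+}{\partial u}=O(\epsilon).\tag{8}$$
*Here $u$ and $u^+$ are measured in $\|\cdot\|_t$. If $|t'-t|=O(\epsilon)$, then $\|\cdot\|_{t'}$ and $\|\cdot\|_t$ agree within a factor $2$.*

The proof is given in Subsection 3.1. We use the lemma to follow the images of the central path under $\Phi$.

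**Proposition 5.** *Let $\epsilon$ be small. The image under $\Phi^m$ of $\{(t,0):t\ge0\}$ is the graph of a function $g_m:[T_m,\infty)\to\mathcal L$, which is semi-algebraic as a function of $\tau$. If $(t,u)\in\mathcal T$, $t\ge T_m$ and $\Phi^m(t,u)=(\tilde t,\tilde u)$, then*
$$\|\tilde u-g_m(\tilde t)\|_{\tilde t}\le2^{-m}\|u\|_t.\tag{9}$$

*Proof:* We show by induction that $g_m$ exists and satisfies $\|dg_m/dt\|_t\le\epsilon^{3/2}$. This holds for $g_0=0$, with $T_0=0$. Along the graph of $g_m$, (8) gives
$$\frac{dt^+}{dt}=1+O(\epsilon^{1/2})\ge\frac12,\qquad\frac{du^+}{dt}=O(\epsilon^2).$$
Its image is thus a graph over an interval $[T_{m+1},\infty)$ with $T_{m+1}>T_m$, and has slope $O(\epsilon^2)\le\epsilon^{3/2}$. The constants do not depend on $m$. The image is semi-algebraic in $(\tau,u)$, because $\Phi$ is.

Now let $(t,u)\in\mathcal T$ with $t\ge T_{m+1}$, and put $\rho=\|u-g_m(t)\|_t$. Let $(t',u')=\Phi(t,g_m(t))$, so that $u'=g_{m+1}(t')$. Integrating (8) along the segment from $g_m(t)$ to $u$ gives $t^+-t'=O(\rho/\epsilon)$ and $u^+-u'=O(\epsilon\rho)$. Therefore
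$$\|u^+-g_{m+1}(t^+)\|_{t^+}=O(\epsilon\rho)+O(\epsilon^{3/2}\rho/\epsilon)\le\rho/2.$$
Iterating this inequality proves (9). $\square$

**Theorem 1.** *There is an absolute constant $\bar\beta>0$ with the following property. Suppose Assumption 1 holds, (1) has no strictly complementary solution, and $\beta_2\le\bar\beta$. Let Algorithm 1 use $\alpha_1$ in every iteration, or $\alpha_2$ in every iteration. If it does not stop, then $z_k$ converges R-linearly to a maximally complementary solution, and $\tau_{k+1}/\tau_k$ converges to some $\theta_*\in(0,1)$. For a given problem, parameters and step rule, both limits depend on the initial iterate only through $r_0/\tau_0$.*

*Proof:* For $u=(U,V)\in\mathcal L$, use the coordinate
$$v=R_\tau u:=P(\tau)^{-1}UP(\tau)^{-T}+P(\tau)^TVP(\tau)/\tau.$$
By (2), $\|u\|_\tau\le\|v\|_F\le\sqrt2\|u\|_\tau$. Let $\mathbb B=\{v\in S^n:\|v\|_F\le\epsilon^2/40\}$. By Lemma 1, one iteration takes the form
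$$\tau^+=\tau\,\Theta(\tau,v),\qquad v^+=F(\tau,v)\in\mathbb B\qquad(v\in\mathbb B,\ \tau\le\bar\tau).$$
The maps $F$ and $\Theta$ are bounded and semi-algebraic. By (8), $\kappa\ge1/10$ and the boundedness of $G(\tau)$, they are Lipschitz in $v$ with a constant $L\ge2$ independent of $\tau$. This constant need not be absolute.

By Fact 1 and equicontinuity, $F$ and $\Theta$ converge uniformly on $\mathbb B$ to maps $F_0$ and $\Theta_0$ as $\tau\to0$. The function $\sup_v\|F(\tau,v)-F_0(v)\|_F$ is semi-algebraic, hence $O_*(\tau^\nu)$ for some $\nu>0$. Consequently, $m$ iterations from $(\tau,v)$ lead to the coordinate
$$F_0^m(v)+O_*(L^m\tau^\nu).\tag{10}$$

Fix $m$. The bounded semi-algebraic function $R_\tau g_m(\tau)$ has a limit as $\tau\to0$. Letting $\tau\to0$ in (9) and (10), we see that $F_0^m(\mathbb B)$ lies within distance $2^{-m}$ of this limit. The nested compact sets $F_0^m(\mathbb B)$ therefore shrink to a single point $v_*$.

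By Proposition 3, the iterates satisfy $\|u_k\|_{\tau_k}=O(\epsilon^4)$ for $k\ge1$. Hence $v_k\in\mathbb B$ for all large $k$, and (10) gives
$$\|v_{k+m}-v_*\|_F\le2^{1-m}+O_*(L^m\tau_k^\nu).$$
Recall that $\tau_k$ decreases geometrically. Given $j$, take $m=\lfloor\sigma j\rfloor$ and $k=j-m$, with $\sigma>0$ fixed and sufficiently close to zero. Both terms then decay geometrically in $j$, so $v_j\to v_*$ R-linearly.

Finally, $z_k=c(\tau_k)+R_{\tau_k}^{-1}v_k$, where $c(\tau)$ and $R_\tau^{-1}$ are bounded and semi-algebraic. By Fact 1, $z_k$ converges R-linearly. Its limit is maximally complementary by Proposition 2. Also $\tau_{k+1}/\tau_k\to\Theta_0(v_*)$, which is positive by Lemma 1 and less than $1$ by Proposition 1. The initial iterate enters these limits only through the sets $\mathcal F_\tau$, that is, through $r_0/\tau_0$. $\square$

**Remark 1.** The iterates need not become centered. Take $n=1$, the constraint $X=Y$ and a feasible start, and put $x=X/\sqrt\tau$. The predictor gives $\hat x=x(1-\alpha/2)/\sqrt{1-\alpha}$, and the corrector gives $x^+=(\hat x+1/\hat x)/2$. Since $\alpha$ is bounded away from zero, $x_k$ stays bounded away from $1$ for $k\ge1$.

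Eigenvalue ratios along exact central paths are used in [21] to bound the rank of solutions. The next result shows that such ratios converge along the computed iterates. Here $\lambda_i$ is the $i$-th largest eigenvalue.

**Corollary 1.** *In the setting of Theorem 1, $\lambda_i(X_{k+1})/\lambda_i(X_k)\to\theta_*^{a_i}$. The number of these limits equal to $1$ is the rank of $\lim X_k$, and the number equal to $\theta_*$ is the rank of $\lim Y_k$.*

*Proof:* The normalized pair is obtained from $v_k$ by a bounded semi-algebraic linear map, so $P(\tau_k)^{-1}X_kP(\tau_k)^{-T}$ converges to some $M\succ0$. By Fact 1,
$$\lambda_i(X_k)\sim\lambda_i\big(P(\tau_k)MP(\tau_k)^T\big)\sim C_i'\tau_k^{a_i}.$$
Both assertions follow, since $Y_k$ lies between constant multiples of $\tau_kX_k^{-1}$. $\square$

### 3.1 Proof of Lemma 1

Normalize at the level under consideration. Put $\ell=\kappa^{-1/2}$ and $N=\ell^2S(I-S)$, so that $\|N\|_F=1$. Each eigenvalue $\lambda$ of $S$ satisfies $(\lambda-\frac12)^2\le\kappa+\frac14$. Since $\kappa\ge1/10$,
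$$\ell,\quad\ell\|S\|_2,\quad\ell\|I-S\|_2\ \text{ are all }O(1).\tag{11}$$
To $(s,w)\in\mathbb C\times\mathcal L_{\mathbb C}$ associate the level and the point
$$\tau=1+\ell s,\qquad z=e+\ell s\,(S,I-S)+w.$$
By (5), real pairs $(s,w)$ parametrize the sets $\mathcal F_\tau$.

**Proposition 6.** *Put $\rho=|s|+\|w\|$ and $\rho'=|s|^2+\|w\|$. For small $\rho$, the following quantities are holomorphic in $(s,w)$ and satisfy the stated estimates.*

*(a) $E:=XY/\tau-I=s^2N+\Sigma w+O(\rho\rho')$.*

*(b) The predictor direction is $\Delta=-\tau(S,I-S)+p/\ell$, where $p\in\mathcal L_{\mathbb C}$ and $\Sigma p=2sN+O(\rho')$.*

*(c) $\ell^2\delta=1+O(\rho)$.*

*(d) The corrector step maps $(s,w)$ to $(s,\Psi(s,w))$, where $\Psi=O(\rho^2)$ and $D\Psi=O(\rho)$.*

*Proof:* Let $\bar X=I+\ell sS$ and $\bar Y=I+\ell s(I-S)$. By (11), they are within $O(|s|)$ of $I$ in operator norm. Also $\bar X\bar Y=\tau I+s^2N$. This proves (a). It follows that
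$$\sqrt\tau\,W=(I+E)^{-1/2}X=\bar X+O(\rho'),\qquad\|W-I\|_2=O(\rho).$$

Since $z-\tau(S,I-S)$ satisfies the equations defining $\mathcal F_0$, the direction has the form in (b). The predictor equation and (11) give
$$\Sigma_Wp=\ell\big(\tau S-X+\tau W(I-S)W\big)=\ell(I-S)(\bar X^2-I)+O(\rho').$$
The leading term is $sN(2I+\ell sS)=2sN+O(|s|^2)$. Now (6) proves (b).

By (b) and (11), $\ell^2H_W(\Delta X\Delta Y)/\tau=N+O(\rho)$. The trace of the square of this matrix is $1+O(\rho)$. Its principal square root is the holomorphic extension of $\ell^2\delta$, which proves (c).

Finally, $\tau Y^{-1}-X=-\tau EY^{-1}=-\Sigma w+O(\rho^2)$. Thus (d) follows from (6) and Fact 2. $\square$

By (d), for small $s$ the map $\Psi(s,\cdot)$ is a contraction of a small ball. Its fixed point $\omega(s)=O(|s|^2)$ is holomorphic. The corrector direction vanishes there, so $E=0$. For real $s$ this point is therefore $c(1+\ell s)$. From (a) and (c),
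$$\Sigma\omega(s)=-s^2N+O(|s|^3),\qquad \frac{dt}{ds}=-1+O(|s|).\tag{12}$$
Both entries of $c(1+\ell s)$ are within $O(|s|)$ of $I$ in operator norm. This proves the assertion about norms in Lemma 1.

Write $w=\omega(s)+u$, and work on the complex domain
$$\mathcal D=\{(s,u):|s|\le\epsilon,\ \|u\|\le\epsilon^2/20\}.$$
A predictor step of length $\alpha=\ell\epsilon b$, with $|b|\le3/2$, leads to
$$s^+=s-\epsilon b\tau=s-\epsilon b+O(\epsilon^2),\qquad\hat w=w+\epsilon bp=O(\epsilon^2).$$
By Proposition 6 and (12), the value of $E$ at the predicted point is
$$\hat E=\big((s-\epsilon b)^2-s^2+2\epsilon bs\big)N+\Sigma u+O(\epsilon^3)=\epsilon^2b^2N+\Sigma u+O(\epsilon^3).\tag{13}$$

We claim that each step rule extends to a holomorphic function $b(s,u)$ on $\mathcal D$ with
$$|b(s,u)|\le3/2,\qquad b(s,u)=b(0,u)+O(\epsilon).\tag{14}$$
For $\alpha_1$, its formula and Proposition 6(c) give $b=(\sqrt\gamma/\epsilon)(1+O(\epsilon))$. Since $\gamma\le\epsilon^2$, (14) follows.

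For $\alpha_2$, let $f(b;s,u)=\epsilon^{-4}\mathrm{Tr}(\hat E^2)-1$. By (13) and $\|\Sigma u\|_F\le\sqrt2\epsilon^2/20$, for $|b|\le3/2$ and small $\epsilon$ we have
$$|f(b;s,u)-(b^4-1)|\le0.4,\qquad f(b;s,u)=f(b;0,u)+O(\epsilon).$$
On the circle $|b-1|=1/2$,
$$|b^4-1|\ge\tfrac12\cdot\tfrac32\cdot(\sqrt2-\tfrac12)^2>0.6.$$
By Rouché's theorem, $f$ has exactly one zero $b(s,u)$ inside the circle. It is simple, hence holomorphic in $(s,u)$, and it is real for real $(s,u)$. In the real case $f<0$ on $[0,1/2]$, so this is the first positive zero, and $f$ changes sign there. All points involved are positive definite, so $\alpha_2=\ell\epsilon b(s,u)$.

The function $f(b;0,u)/(b-b(0,u))$ has no zero in the disc and has modulus at least $0.2$ on the circle. By the minimum modulus principle, $|f(b;0,u)|\ge0.2\,|b-b(0,u)|$ in the disc. Substituting $b=b(s,u)$ proves (14).

For either rule, (14) and Proposition 6(d) give, throughout $\mathcal D$,
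$$s^+=s-\epsilon b(0,u)+O(\epsilon^2),\qquad u^+=\Psi(s^+,\hat w)-\Psi(s^+,\omega(s^+))=O(\epsilon^3).$$
Apply Fact 2 at $s=0$ and $\|u\|\le\epsilon^2/40$, with radius $\epsilon$ in $s$ and radius $\epsilon^2/40$ in $u$. This gives (8) with $s$ in place of $t$, and (12) converts $s$ into $t$. For real arguments $0<\alpha=O(\epsilon)$, so $0<t^+-t=O(\epsilon)$. Since $u^+=O(\epsilon^3)$, the map sends $\mathcal T$ into itself. Lemma 1 is proved. $\square$

## 4 Convergence of Iterates under Strict Complementarity

Now suppose that (1) has a strictly complementary solution. After an orthogonal congruence it has the form $X^*=\mathrm{Diag}(X_{11}^*,0)$, $Y^*=\mathrm{Diag}(0,Y_{22}^*)$, with $X_{11}^*,Y_{22}^*\succ0$. Either block may be empty. Let $\Pi=\mathrm{Diag}(0,I)$.

Split every pair as $w=w^{(0)}+w^{(1)}+w^{(2)}$. The *large* part $w^{(0)}$ keeps the blocks $U_{11},V_{22}$. The part $w^{(1)}$ keeps the off-diagonal blocks. The *small* part $w^{(2)}$ keeps $U_{22},V_{11}$. The map
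$$\Lambda_\tau w=w^{(0)}+\tau^{-1/2}w^{(1)}+\tau^{-1}w^{(2)}$$
is the scaling (4) with $P=\mathrm{Diag}(I,\sqrt\tau I)$ and $\sigma=\tau$.

Call a problem *graded* if $\mathcal F_\theta=e^{(0)}+\theta e^{(2)}+\mathcal L$ for all $\theta$, where $\mathcal L$ is maximal monotone and contains the three parts of each of its elements.

**Proposition 7.** *After a fixed block diagonal congruence, $\Lambda_\tau c(\tau)\to e$ as $\tau\to0$, and the affine spaces $\Lambda_\tau\mathcal F_{\theta\tau}$, $\theta\ge0$, converge to those of a graded problem.*

*Proof:* The inverse of $\Sigma$ on $\Lambda_\tau\mathcal L$ is semi-algebraic in $\tau$, and bounded by (2). Hence $\Lambda_\tau\mathcal L$ converges to a maximal monotone subspace $\mathcal L_0$. Since $\Lambda_\theta\Lambda_\tau=\Lambda_{\theta\tau}$, this subspace is invariant under every $\Lambda_\theta$. It therefore contains the parts of its elements.

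By Proposition 2, the two entries of $\Lambda_\tau c(\tau)$ are bounded. They are inverse to each other, so they converge to a pair $\bar c=(\bar X,\bar X^{-1})\succ0$. Consequently,
$$\Lambda_\tau c(\theta\tau)\to\bar c^{(0)}+\sqrt\theta\,\bar c^{(1)}+\theta\,\bar c^{(2)}\qquad(\theta>0).$$
Applying this to $c(4\tau)-3c(2\tau)+2c(\tau)\in\mathcal L$ shows that $\bar c^{(1)}\in\mathcal L_0$. By Fact 3, $\bar c^{(1)}=0$. A block diagonal congruence now makes $\bar c=e$, and the assertion follows for $\theta>0$. For $\theta=0$, use $2c(\tau)-c(2\tau)\in\mathcal F_0$. $\square$

**Proposition 8.** *In a graded problem, let $z=e+w\in\mathcal F_1$ with $w$ small, and put $\xi=\|w^{(1)}\|$. The predictor direction satisfies $z+\Delta=z^{(0)}+p$, where $p\in\mathcal L$ and*
$$p^{(1)}=\tfrac12w^{(1)}+O(\xi\|w\|),\qquad p^{(0)},\,p^{(2)}=O(\xi^2),\qquad\delta\ge\xi/5.\tag{15}$$
*The parts $p^{(0)},p^{(2)}$ are even functions of $w^{(1)}$. For $\theta=1-\alpha>0$ and $\eta=\alpha/\sqrt\theta$,*
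$$\Lambda_\theta(z+\alpha\Delta)-e=w^{(0)}+\sqrt\theta\,w^{(1)}+w^{(2)}+\alpha p^{(0)}+\eta p^{(1)}+(\alpha+\eta^2)p^{(2)}.\tag{16}$$

*Proof:* We have $p\in\mathcal L$ because $z^{(0)}\in\mathcal F_0$. The predictor equation reads
$$\Sigma_Wp=X-X^{(0)}-WY^{(0)}W.\tag{17}$$
By Proposition 3(b), the right side is $\frac12\Sigma w^{(1)}+O(\|w\|^2)$, also for complex $w$. It is exactly zero when $w^{(1)}=0$, since then $W$ is block diagonal. Thus $p-\frac12w^{(1)}$ is holomorphic, is $O(\|w\|^2)$, and vanishes when $w^{(1)}=0$. By Fact 2 its derivative is $O(\|w\|)$, so it is $O(\xi\|w\|)$.

Congruence by $\mathrm{Diag}(I,-I)$ preserves a graded problem and changes only the sign of off-diagonal parts. This proves the evenness. Fact 2 then gives $p^{(0)},p^{(2)}=O(\xi^2)$.

Next, $\Delta=-z^{(2)}-\frac12w^{(1)}+O(\xi\|w\|)$ and $X^{(2)}Y^{(2)}=0$. Hence
$$\Delta X\Delta Y=\tfrac12\big(\Pi V^{(1)}+U^{(1)}(I-\Pi)\big)+O(\xi\|w\|),$$
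and so $H_W(\Delta X\Delta Y)=\frac14\Sigma w^{(1)}+O(\xi\|w\|)$. Since $w^{(1)}\in\mathcal L$, (2) gives $\delta\ge\xi/5$.

Identity (16) follows from $z+\alpha\Delta=\theta z+\alpha(z^{(0)}+p)$ and $\alpha/\theta=\alpha+\eta^2$. $\square$

We return to the given problem. For one iteration, define the scaled errors
$$w=\Lambda_\tau(z-c(\tau)),\qquad\hat w=\Lambda_{\tau^+}(\hat z-c(\tau^+)),\qquad w^+=\Lambda_{\tau^+}(z^+-c(\tau^+)).$$

**Lemma 2.** *Let $\beta_2$ be small and $\alpha=\alpha_1$. There is $\nu>0$ such that, as $\tau\to0$,*
$$\|w^+\|\le\tfrac12\|w\|+O_*(\tau^\nu)$$
*uniformly over all $z\in\mathcal N(\beta_1,\tau)$ with $\alpha_1<1$.*

*Proof:* The supremum of $\max\{0,\|w^+\|-\frac12\|w\|\}$ over these $z$ is semi-algebraic in $\tau$. By Fact 1, it suffices to show that it tends to zero.

Take any sequence of such points with levels tending to zero. By Propositions 3(a) and 7, we may pass to a subsequence along which the three scaled errors and $1-\alpha$ converge. Denote the limits by $w,\hat w,w^+$ and $\theta$. Then $w,\hat w\in\mathcal L_0$ and $\|w\|,\|\hat w\|\le2\beta_2$.

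The scaled Newton systems converge to nonsingular systems of the graded limit problem. In particular, the scaled predictor directions converge to its predictor direction at $e+w$. Also $w^+=\Psi(\hat w)$, where $\Psi$ is its corrector map, and $(1-\theta)^2\delta=\gamma\theta$ by (3). We must show that $\|w^+\|\le\frac12\|w\|$.

*Case 1: $\theta>0$.* Here $\hat w$ is given by (16), and $\eta^2\xi\le5\eta^2\delta=5\gamma$. By (15),
$$\|\hat w\|\le\|w\|+O\big(\xi^2+\sqrt{\gamma\xi}+\gamma\xi\big).$$
Since $\xi\le\|w\|\le2\beta_2$ and $\gamma\le\beta_2$, we get $\|\hat w\|^2=O(\beta_2\|w\|)$. Proposition 3(b) gives $w^+=O(\beta_2\|w\|)$.

*Case 2: $\theta=0$.* Here $\delta=0$, so $\xi=0$ and $p=0$. Large parts are not changed by the scalings, and hence $\hat w^{(0)}=w^{(0)}$.

We next show that $\hat w^{(1)}=0$. For the $j$-th member of the sequence, at level $\tau_j$ and with $\theta_j=\tau_j^+/\tau_j$, let $M_j$ be the matrix $\hat X\hat Y/\tau^+$ after the scaling $\Lambda_{\tau_j}$. Let $W_j$ be the scaled NT matrix at the start of the iteration. By (3), $W_j^{-1/2}M_jW_j^{1/2}$ has bounded symmetric part. Its eigenvalues are real, so the trace of its square is nonnegative. Its skew-symmetric part is therefore no larger in Frobenius norm than its symmetric part. Since $W_j^{\pm1}$ are bounded, $M_j$ is bounded.

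Passing to the scaling $\Lambda_{\tau_j^+}$ multiplies the $(1,2)$ block of $M_j$ by $\sqrt{\theta_j}\to0$. Thus the product of the two entries of $e+\hat w$ has zero $(1,2)$ block. Since $\hat w^{(1)}\in\mathcal L_0$, Fact 3 gives $\hat w^{(1)}=0$.

Finally, $\Psi(\hat w^{(2)})=0$. Indeed, at level $1$ the corrector equation from a point $(X,Y)$ can be written as
$$X^++WY^+W=X+Y^{-1}.\tag{18}$$
For $X=\mathrm{Diag}(I,X_{22})$ and $Y=\mathrm{Diag}(Y_{11},I)$ we have $W^2=\mathrm{Diag}(Y_{11}^{-1},X_{22})$, so $z^+=e$ solves (18). By Proposition 3(b),
$$w^+=\Psi(w^{(0)}+\hat w^{(2)})-\Psi(\hat w^{(2)})=O(\beta_2\|w\|).$$

In both cases $\|w^+\|\le\frac12\|w\|$ for small $\beta_2$. $\square$

We decrease the absolute constant $\bar\beta$, if necessary, so that Lemma 2 applies.

**Theorem 2.** *Suppose Assumption 1 holds, $\beta_2\le\bar\beta$, and Algorithm 1 uses $\alpha_1$ in every iteration. If it does not stop, then $z_k$ converges R-linearly to a maximally complementary solution. If (1) has a strictly complementary solution, the limit is $c(0)$.*

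*Proof:* By Theorem 1, only the strictly complementary case remains. Lemma 2 and the geometric decrease of $\tau_k$ show that $w_k\to0$ R-linearly. For $\tau_k\le1$,
$$\|z_k-c(0)\|\le\|w_k\|+\|c(\tau_k)-c(0)\|.$$
The result follows from Fact 1 and Proposition 2. $\square$

## 5 Examples of Non-convergence

Let $n=3$, with blocks of sizes $2$ and $1$, and let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. For $b_1,b_2,b_3>0$, consider the SDLCP with the six linear equations
$$\mathrm{Tr}\,X_{11}=b_1,\qquad Y_{22}=b_2,\qquad Y_{12}=b_3JX_{12},\qquad Y_{11}\in\mathbb R I.\tag{19}$$
On its subspace $\mathcal L$ we have $U\bullet V=0$, and the problem is strictly feasible. Its solutions are the pairs $(\mathrm{Diag}(X_{11},0),\,b_2\Pi)$ with $X_{11}\succeq0$ and $\mathrm{Tr}\,X_{11}=b_1$. They form a disc whose interior points are strictly complementary. We use feasible starting points, so all $\mathcal F_\tau$ coincide.

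**Remark 2.** Problem (19) gives an SDP of order $6m$ for each $m\ge1$. Let the primal affine space consist of the matrices $\mathrm{Diag}(X^1,Y^1,\dots,X^m,Y^m)$, where each $(X^j,Y^j)$ satisfies (19). Let the dual affine space consist of all symmetric matrices with diagonal blocks $\tilde Y^1,\tilde X^1,\dots,\tilde Y^m,\tilde X^m$, where each $(\tilde X^j,\tilde Y^j)$ satisfies (19). Polarizing $U\bullet V=0$ and counting dimensions shows that the two direction spaces are orthogonal complements. They therefore define a primal-dual SDP pair, which is strictly feasible and strictly complementary.

Embed $(X,Y)$ as
$$\big(\mathrm{Diag}(X,Y,\dots,X,Y),\ \mathrm{Diag}(Y,X,\dots,Y,X)\big).$$
The NT equations are symmetric under $(X,Y,W)\mapsto(Y,X,W^{-1})$. Hence the embedding carries NT directions to NT directions. It multiplies $d$ by $\sqrt{2m}$.

For $x\in\mathbb R^2$, write $[x]=\begin{pmatrix}0&x\\x^T&0\end{pmatrix}$.

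**Theorem 3.** *Let Algorithm 1 use $\alpha_2$ in every iteration.*

*(a) Let $\beta_2$ be small, and take (19) with $(b_1,b_2,b_3)=(2,1,1)$. From any $z_0=(I+[x_0],I+[Jx_0])\in\mathcal N(\beta_1,1)$ with $0<|x_0|\le\beta_2^3$, the algorithm does not stop, and*
$$\|X_{k+1}-X_k\|_F\ge\beta_2^2/16\qquad\text{for all }k.$$

*(b) For every admissible $(\beta_1,\beta_2)$ there is a strictly feasible, strictly complementary SDP, with feasible initial iterates arbitrarily close to its central path, from which the iterates do not converge.*

*Proof:* Part (b) follows from (a) and Remark 2. The longest-step run on the SDP is the embedding of the run on (19) with radius $\beta_2/\sqrt{2m}$, which is small for large $m$.

For (a), put $\beta=\beta_2$. The problem is graded and invariant under each $\Lambda_\theta$, so we rescale to level $1$ after every predictor step. This does not change $X_{11}$.

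Identify $\mathbb R^2$ with $\mathbb C$, so that $J$ is multiplication by $i$. A traceless symmetric $2\times2$ matrix then acts as $v\mapsto a\bar v$ for some $a\in\mathbb C$. Describe a point $e+w$ by $x=X_{12}$, by the number $a$ representing $X_{11}-I$, and by $w^{(2)}$. For $x\ne0$ define
$$u=\frac x{|x|},\qquad\zeta=\frac{8a}{i\beta^2u^2},\qquad f(\zeta)=2-i-(1-i)\zeta.$$

Let $\mathcal K$ be the arc $\{(1+it)/(1-it):\frac13\le t\le3\}$ of the unit circle. On this arc,
$$(1+t^2)f=(1-2t+3t^2)-2it(1+t).$$
Thus $\bar f/f$ is the point of the circle with parameter
$$t'=\frac{2t(1+t)}{1-2t+3t^2}.$$
We have $1<t'<3$, because $t^2-4t+1<0$ on $[\frac13,3]$ and $7t^2-8t+3>0$ for all $t$. For $\zeta=0$, the parameter of $\bar f/f$ is $\frac12$. So $\bar f/f$ maps $\mathcal K\cup\{0\}$ into the relative interior of $\mathcal K$. Choose a closed neighborhood $\mathcal K'$ of $\mathcal K\cup\{0\}$ in $\mathbb C$, of width at most $1/10$, which $\bar f/f$ maps into $\mathcal K$. On $\mathcal K'$ we have $\frac12\le|f|\le4$ and $|1-\zeta|\ge0.53$.

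We show that, for small $\beta$, an iteration preserves the conditions
$$0<|x|\le\beta^3,\qquad\|w^{(2)}\|\le\beta^3,\qquad\zeta\in\mathcal K'.\tag{20}$$
They hold at $z_0$, and they imply $w=O(\beta^2)$.

As $\alpha$ increases from $0$ to $1$, $\eta=\alpha/\sqrt{1-\alpha}$ increases from $0$ to $\infty$. While $\eta|x|\le2\beta$, (15), (16) and Claim 1(a) in the appendix give
$$\hat x=\tfrac12\eta x+O(\beta^3),\qquad\hat a=a+O(\beta^6),\qquad\hat w^{(2)}=O(\beta^3).$$
These points are positive definite, and
$$d=\|\Sigma\hat w\|_F+O(\|\hat w\|^2)=\eta|x|+O(\beta^2).$$
The longest step therefore has $\alpha<1$ and $\eta|x|=\beta+O(\beta^2)$. Hence $\hat x=\frac12\beta u+O(\beta^2)$.

By Claim 1(b), the corrector step gives $(w^+)^{(2)}=O(\beta^4)$ and
$$a^+=\frac i8\beta^2u^2+O(\beta^3),\qquad x^+=-\frac{\beta^3}{64}f(\zeta)\,u+O(\beta^4).$$
Thus $0<|x^+|\le\beta^3$ and $\zeta^+=\overline{f(\zeta)}/f(\zeta)+O(\beta)\in\mathcal K'$. This proves that (20) is preserved. In every iteration,
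$$|a^+-a|=\tfrac18\beta^2|1-\zeta|+O(\beta^3)\ge\beta^2/16,$$
and the Frobenius norm of the change in $X_{11}$ is $\sqrt2\,|a^+-a|$. $\square$

The predictor directions also define continuous trajectories. The *NT off-central paths* of [16, 19] are the positive definite feasible curves satisfying
$$\mu\,\Sigma_{W}z'(\mu)=X(\mu),\tag{21}$$
where $W$ is the NT matrix of $z(\mu)$. Their accumulation points as $\mu\to0$ are solutions [19].

**Theorem 4.** *There is a strictly feasible, strictly complementary SDP of order $6$ with an NT off-central path whose accumulation points form a circle.*

*Proof:* By Remark 2, it suffices to find such a path for (19) with $(b_1,b_2,b_3)=(330,33,\frac16)$. Let $v=(6,3,4)^T$ and
$$X_1=\begin{pmatrix}195&72&96\\72&135&0\\96&0&112\end{pmatrix},\quad Y_1=\begin{pmatrix}16&0&0\\0&16&16\\0&16&33\end{pmatrix},\quad W_1=\begin{pmatrix}87&18&24\\18&108&-36\\24&-36&64\end{pmatrix}.$$
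Then $W_1=816Y_1^{-1}+vv^T\succ0$ and $W_1Y_1W_1=816X_1$. So the NT matrix of $(X_1,Y_1)$ is $W_1/\sqrt{816}$. Put $G=\mathrm{Diag}(-\frac9{64}J,\frac12)$ and
$$X(\mu)=\mu^GX_1\mu^{G^T},\qquad Y(\mu)=\mu\,\mu^{-G^T}Y_1\mu^{-G}.$$
This curve is positive definite and satisfies (19).

Let $K=GW_1-W_1G^T$, which is skew-symmetric. We have $Y_1v=4(24,28,45)^T$, and multiplication gives $KY_1v=0$. Hence $KY_1W_1=816K=W_1Y_1K$. At $\mu=1$,
$$\Sigma_Wz'(1)-X_1=\tfrac1{816}\,(KY_1W_1-W_1Y_1K)=0.$$
The curve is the orbit of a one-parameter group of scalings (4), so (21) holds for all $\mu>0$.

The block $X(\mu)_{11}$ is the non-scalar matrix $(X_1)_{11}$ conjugated by the rotation through the angle $-\frac9{64}\ln\mu$. It travels around a circle infinitely often as $\mu\to0$, while all other blocks converge. $\square$

## 6 Conclusion

For neighborhoods below an absolute radius, we have determined when convergence of the iterates of the NT predictor-corrector algorithm is guaranteed under each of its two extreme step rules. The closed-form step gives R-linear convergence on every solvable monotone SDLCP. The longest step does so when there is no strictly complementary solution. On strictly complementary SDPs the longest step can fail to converge for every admissible radius, and the continuous NT paths can fail to converge as well. We do not know whether Theorems 1 and 2 hold for all $\beta_2<1/2$.

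## Appendix

**Claim 1.** *Consider the problem and coordinates of Theorem 3(a), at a point $e+w$ of level $1$ with $w$ small.*

*(a) The predictor satisfies $p^{(2)}=O(|x|^2\|w\|)$.*

*(b) If $x=O(\beta)$, $a=O(\beta^2)$ and $w^{(2)}=O(\beta^3)$, then the corrector step from this point gives, with errors $O(\beta^4)$,*
$$a^+=\frac i2x^2,\qquad x^+=-\frac{1+i}4\,a\bar x-\frac{2-i}8\,|x|^2x,\qquad(w^+)^{(2)}=0.$$

*Proof:* Put $y=Jx$, $g=(x-y)/2$ and $h=(x+y)/2$. Then
$$x^Ty=g^Th=0,\qquad|g|^2=|h|^2=-g^Ty=\tfrac12|x|^2.$$
Write $X=M+H$ and $Y^{-1}=M-H$, and put $B=M-I$ and $\tilde H=M^{-1/2}HM^{-1/2}$. The solution of $WYW=X$ is $M^{1/2}(I-\tilde H^2)^{1/2}M^{1/2}$. Hence
$$W=I+B-\tfrac12H^2+\tfrac12HBH+O(\|w\|^4).\tag{22}$$

(a) By Proposition 8, every term in the Taylor series of $p^{(2)}$ has degree at least two in $x$. It suffices to show that the terms of total degree two vanish, and for this we may take $a=0$ and $w^{(2)}=0$. Then (22) gives
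$$W=I+[g]+\tfrac12([y]^2-[h]^2)+O(|x|^3).$$
Equation (17) becomes
$$\Sigma_Wp=\Pi+[x]-W\Pi W=[h]-\mathrm{Diag}(gg^T,\tfrac12|x|^2)+O(|x|^3).$$
The second entry of $p$ is $\frac12[y]+O(|x|^2)$, so
$$\Sigma p=[h]-\mathrm{Diag}\big(gg^T+\tfrac12(gy^T+yg^T),\ \tfrac12|x|^2+g^Ty\big)+O(|x|^3).$$
Both displayed diagonal blocks have trace zero. By (19), $p^{(2)}$ is a linear function of the traces of the two diagonal blocks of $\Sigma p$. This proves (a).

(b) By (18) and (22),
$$\Sigma_Ww^+=2M-I-W^2=(H^2-B^2)+\tfrac12(BH^2+H^2B)-HBH+O(\beta^4).$$
Let $A=X_{11}-I$. We have
$$X-I=[x]+\mathrm{Diag}(A,0)+O(\beta^3),\qquad Y^{-1}-I=-[y]+[y]^2+O(\beta^3).$$
Since $H^2-B^2$ is the symmetric part of $-(X-I)(Y^{-1}-I)$,
$$H^2-B^2=\mathrm{Diag}(A',0)+\tfrac12\big[Ay-|x|^2x\big]+O(\beta^4),\qquad A'=\tfrac12(xy^T+yx^T).$$
In the cubic terms we may replace $B$ by $[g]$ and $H$ by $[h]$. Now $[h][g][h]=0$ and $[g][h]^2+[h]^2[g]=|h|^2[g]$. Thus
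$$\Sigma_Ww^+=\mathrm{Diag}(A',0)+[r]+O(\beta^4),\qquad r=\tfrac12Ay-\tfrac18|x|^2(3x+y).$$

The matrix $A'$ is traceless. With $x'=(I+J)^{-1}r=O(\beta^3)$, the pair $(\mathrm{Diag}(A',0)+[x'],\,[Jx'])$ lies in $\mathcal L$ and solves the last equation up to $O(\beta^4)$. By (6), it equals $w^++O(\beta^4)$.

In complex notation, $A'v=\frac i2x^2\bar v$ and $r=-\frac i2a\bar x-\frac{3+i}8|x|^2x$. Dividing $r$ by $1+i$ gives the stated formula for $x^+$. $\square$
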